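\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Tower}{\mathit{Tower}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\nop}{\mathit{skip}}
\newcommand{\tp}{\mathit{type}}
\newcommand{\vc}{\mathit{vec}}
\newcommand{\val}{\mathit{val}}
\newcommand{\last}{\mathit{last}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\EXPTIME}{\textsc{exptime}}

\title{Reachability Games on Higher Order Pushdown Systems and Iterated Dedekind Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Reachability games on higher order pushdown systems of level $k$ are known to be $k$-\EXPTIME\ complete. We measure them by their exits, the control states that a pop of a given level can enter. The numbers of exits determine an iterated Dedekind number $N$, and the winner can be found in time polynomial in $N$ and the size of the game. For $k\ge2$, and provided at least 48 exits are allowed at level~1, we prove that this is optimal up to a polynomial: every deterministic algorithm needs time $N^{\Omega(1)}$, on games of size polynomial in the total number of exits. For fixed $k\ge3$ and $n$ control states, the complexity is therefore a tower of $k$ exponentials with $n+\frac12\log_2n\pm O(1)$ at the top, up to a factor polynomial in the size of the game.
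\end{abstract}

\section{Introduction}

A higher order pushdown system (HPDS) of level $k$ works on stacks of stacks, nested $k$ deep, and can duplicate its topmost inner stacks. Games on such systems are a basic tool in the verification of higher order programs. Walukiewicz~\cite{Wal} showed that they are \EXPTIME\ complete at level~1, and Cachat~\cite{Cachat} solved parity games of level $k$ in $k$-\EXPTIME. Cachat and Walukiewicz~\cite{CW} then proved that reachability games are already $k$-\EXPTIME\ hard, once from a theorem of Engelfriet~\cite{Eng} and once directly, with nested counters. Completeness results followed for collapsible systems, recursion schemes and temporal logics~\cite{BCHMOS,KO,HT}. These results give the height of the tower of exponentials. As far as we know, the top of the tower has been located only up to a constant factor. From level~2 on, this leaves a superpolynomial gap between the lower and the upper bound.

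We ask how far the lower bound of~\cite{CW} can be raised. Call a control state an \emph{exit} of level $j$ if some pop of level $j$ leads to it; at level~1 this is a usual parameter of recursive games~\cite{Ete}. With $e_j$ exits of level $j$, the effect of a stack on the game is described by a monotone function, whose arguments are again monotone functions. Let $N$ be the number of these descriptions for the innermost stacks. We prove the following, without complexity assumptions.
\begin{itemize}
\item For $k\ge2$ and $e_1\ge48$, solving the games takes deterministic time $N^{\Omega(1)}$, even on games of size polynomial in $e_1+\dots+e_k$. Time $(|G|\cdot N)^{O(1)}$ suffices for a game $G$. Both exponents are independent of $k$.
\item For fixed $k\ge3$ and $n$ exits per level, the top of the tower is
\[ n+\tfrac12\log n+\tfrac12\log(2/\pi)+o(1). \]
With $n$ control states in all, it lies between $n+\frac12\log n-28$ and $n+\frac12\log n$. The upper bounds ignore a factor polynomial in $|G|$.
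\item If the level is part of the input, the problem is non-elementary for systems with 51 control states.
\end{itemize}

The upper bound is the familiar evaluation in a finite monotone model~\cite{Aeh,SW,HMM}, closely related to saturation~\cite{HO}. We prove it only because we need its exact form. The contribution is the lower bound. Its plan is that of~\cite{CW}: build counters by induction on the level, with tests for comparison and successor, and use them to address a computation. Similar counters are used for functional and logic programs and for fixpoint logics~\cite{Jones,CNR,ALS}, and Mairson~\cite{Mai} eliminates quantifiers by iterating over a higher type. In all these constructions a counter is an arbitrary string of bits, indexed by smaller counters. A stack, however, can only carry a monotone function, and we cannot afford a wasteful encoding: for $k\ge3$, the values of $N$ for $n$ and $n+1$ exits per level are not polynomially related. So our counters are the monotone functions themselves. We make a small game run through all of them, and we spend no exit of level $2,\dots,k$ on bookkeeping. We borrow two classical devices, the lexicographic enumeration of closed sets~\cite{Gan} and the double rail treatment of negation~\cite{Gol}.

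Section~\ref{sec:def} contains the definitions. Section~\ref{sec:eq} translates games into equations and back, and gives the upper bound. The counters are built in Section~\ref{sec:count}. In Section~\ref{sec:tm} we simulate Turing machines with them and derive the lower bounds. Logarithms are in base~2. We put $\Tower(0,x)=x$ and $\Tower(k+1,x)=2^{\Tower(k,x)}$, and write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

\section{Definitions: Game, HPDS, Types}\label{sec:def}

\subsection{Game}

Two players move a token along the edges of a graph. Each vertex belongs to Player~0 or to Player~1, and its owner chooses the next move. Player~0 wins if the token reaches a target vertex, or a vertex of Player~1 without successors. A vertex is \emph{winning} if Player~0 can force a win from it. Call a set \emph{closed} if it contains the targets, every vertex of Player~0 with some successor in the set, and every vertex of Player~1 with all successors in the set. The winning vertices form the least closed set.

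\subsection{Higher Order Pushdown System}

We use the model of~\cite{CW}, in a notation that separates the levels. A \emph{$0$-store} is a letter of a finite alphabet $\Gamma$. For $j\ge1$, a \emph{$j$-store} is a finite sequence of $(j-1)$-stores. The empty one is $\varepsilon_j$, and $u\cdot s$ is the $j$-store $u$ with the $(j-1)$-store $s$ put on top. An empty $j$-store shows a special top symbol $\bot_j\notin\Gamma$. Let $\ell(\bot_j)=j$, and $\ell(\gamma)=0$ for $\gamma\in\Gamma$.

Given a top symbol $\gamma$, a level $j\ge\ell(\gamma)$ and an $i$-store $u_i$ for each $1\le i\le j$, define the $j$-store
\[
\st{\gamma;u_1,\dots,u_j}=
\begin{cases}
\gamma & \text{if } j=\ell(\gamma)=0,\\
\varepsilon_j & \text{if } j=\ell(\gamma)>0,\\
u_j\cdot\st{\gamma;u_1,\dots,u_{j-1}} & \text{if } j>\ell(\gamma).
\end{cases}
\]
Every $j$-store has this form. It determines its top symbol $\gamma$ and the $u_i$ with $i>\ell(\gamma)$; the other $u_i$ are dummies. The operations on $s=\st{\gamma;u_1,\dots,u_k}$ are $\nop(s)=s$ and, for $\delta\in\Gamma$,
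\begin{align*}
\push_1^\delta(s)&=\st{\delta;\st{\gamma;u_1},u_2,\dots,u_k} &&\text{if }\ell(\gamma)\le1,\\
\push_j(s)&=\st{\gamma;u_1,\dots,u_{j-1},\st{\gamma;u_1,\dots,u_j},u_{j+1},\dots,u_k} &&\text{if }\ell(\gamma)<j,\ j\ge2,\\
\pop_j(s)&=u_k\cdot(\cdots(u_{j+1}\cdot u_j)) &&\text{if }\ell(\gamma)<j.
\end{align*}
Many authors also allow $\rew^\delta(s)=\st{\delta;u_1,\dots,u_k}$ for $\gamma,\delta\in\Gamma$. Our upper bound allows this operation, and our hard games do not use it.

A \emph{$k$-HPDS} has finitely many control states and rules $(p,\gamma,p',\theta)$, where $\theta$ is an operation defined on stores with top symbol $\gamma$. For every such store $s$, the rule gives an edge from the configuration $(p,s)$ to $(p',\theta(s))$. A \emph{game} $G$ of level $k$ consists of a $k$-HPDS, an owner for each control state, a set of target states and an initial configuration. Its size $|G|$ is the length of its description. To \emph{solve} $G$ is to decide whether the initial configuration is winning.

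\subsection{Exits and Types}

A state $q$ is an \emph{exit of level $j$} if there is a rule $(p,\gamma,q,\pop_j)$. A \emph{profile} is a tuple $e=(e_1,\dots,e_k)$ of positive integers, and $\|e\|=e_1+\dots+e_k$. A game has profile $e$ if it has level $k$ and at most $e_j$ exits of level $j$, for every $j$.

\begin{definition}
Given a profile $e$, let $Z_{k+1}$ be a singleton. For $j=k,\dots,1$, let $T_j$ be the set of maps
\[ \{1,\dots,e_j\}\times Z_{j+1}\to\{0,1\} \]
that are monotone in the second argument, and let $Z_j=T_j\times\dots\times T_k$. All these sets are ordered pointwise. The elements of $T_j$ are the \emph{types} of level $j$, and $N(e)=|T_1|$.
\end{definition}

For example $N(m,n)=D(n)^m$, where the Dedekind number $D(n)$ counts the monotone Boolean functions of $n$ variables.

We write $0$ for the least element of any of these sets. For a tuple $x$ we use $x_{\le j}$, $x_{>j}$ and $x_{\ge j}$ for its parts, and $x[j:=y]$ for $x$ with $x_j$ replaced by $y$. A maximal chain in $T_1$ has $e_1|Z_2|+1$ elements, so $|Z_2|<N(e)$. Also $|T_j|\ge2^{e_j}$. Hence
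\begin{equation}\label{eq:size}
2^{\|e\|}\le|Z_1|\le N(e)^2 .
\end{equation}

\section{Reductions between Games and Equations}\label{sec:eq}

\subsection{From Games to Equations}\label{sec:upper}

We first show that a store matters only through its type. Let $G$ have profile $e$. Adding unused states if necessary, fix for each $j$ a set of exactly $e_j$ states containing the exits of level $j$, and identify it with $\{1,\dots,e_j\}$.

For each state $p$ and top symbol $\gamma$ take an unknown monotone function $W_{p,\gamma}\colon Z_1\to\{0,1\}$. Let $W^j_\gamma(x_{\le j})\in T_j$ be the type $(q,y)\mapsto W_{q,\gamma}(x_{\le j},y)$. If $p$ is a target, the equation for $W_{p,\gamma}$ is $W_{p,\gamma}(x)=1$. Otherwise $W_{p,\gamma}(x)$ is a disjunction if Player~0 owns $p$, and a conjunction if Player~1 does. It has one term for each rule $(p,\gamma,p',\theta)$:
\[
\begin{array}{l@{\qquad}l}
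\theta & \text{term}\\ \hline
\nop & W_{p',\gamma}(x)\\
\rew^\delta & W_{p',\delta}(x)\\
\push_1^\delta & W_{p',\delta}(x[1:=W^1_\gamma(x_{\le1})])\\
\push_j & W_{p',\gamma}(x[j:=W^j_\gamma(x_{\le j})])\\
\pop_j & x_j(p',x_{>j}).
\end{array}
\]
The right-hand sides define a monotone operator on a finite lattice. Let $W$ be its least fixed point.

For a $j$-store $s=\st{\gamma;u_1,\dots,u_j}$ define $\vc(s)=(x_1,\dots,x_j)$ and $\tp(s)$ by induction on the size of $s$. Put $x_i=0$ for $i\le\ell(\gamma)$, put $x_i=\tp(u_i)$ for $i>\ell(\gamma)$, and let $\tp(s)=W^j_\gamma(\vc(s))$. When $j=k$, let $\val(p,s)=W_{p,\gamma}(\vc(s))$. We claim that $(p,s)$ is winning iff $\val(p,s)=1$.

At $x=\vc(s)$, the term of a rule $(p,\gamma,p',\theta)$ equals $\val(p',\theta(s))$. This is immediate except for $\pop_j$. In that case write $u_j=\st{\delta;v_1,\dots,v_j}$. Then $\pop_j(s)=\st{\delta;v_1,\dots,v_j,u_{j+1},\dots,u_k}$, and
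\[ \val(p',\pop_j(s))=W_{p',\delta}(\vc(u_j),x_{>j})=\tp(u_j)(p',x_{>j})=x_j(p',x_{>j}). \]
So the configurations of value 1 form a closed set, and every winning configuration has value 1.

For the converse, define a relation $x\lhd u$ between $T_j$ and $j$-stores, for $j=k,\dots,1$. It holds if, for all $q\le e_j$ and all $y_{j+1}\lhd v_{j+1},\dots,y_k\lhd v_k$,
\[ x(q,y_{j+1},\dots,y_k)=1\quad\Longrightarrow\quad \bigl(q,\ v_k\cdot(\cdots(v_{j+1}\cdot u))\bigr)\text{ is winning}. \]
Note that $0\lhd u$ always holds. Call a family $(V_{p,\gamma})$ of monotone functions \emph{sound} if $(p,\st{\gamma;u_1,\dots,u_k})$ is winning whenever $V_{p,\gamma}(x)=1$ and $x_i\lhd u_i$ for all $i$. For sound $V$ and $j\ge\ell(\gamma)$, the definition of $\lhd$ gives
\begin{equation}\label{eq:sound}
x_1\lhd u_1,\ \dots,\ x_j\lhd u_j\quad\Longrightarrow\quad V^j_\gamma(x_{\le j})\lhd\st{\gamma;u_1,\dots,u_j}.
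\end{equation}
Suppose that $V$ is sound, that $x_i\lhd u_i$ for all $i$, and that the term of a rule $(p,\gamma,p',\theta)$, evaluated with $V$ at $x$, is 1. Then this rule leads from $(p,\st{\gamma;u_1,\dots,u_k})$ to a winning configuration. For $\nop$ and $\rew$ this is soundness, for a push it is soundness together with~\eqref{eq:sound}, and for $\pop_j$ it follows from $x_j\lhd u_j$. Thus the operator preserves soundness. The zero family is sound, so $W$ is sound. By~\eqref{eq:sound} and induction, $\tp(u)\lhd u$ for every store $u$. Hence every configuration of value 1 is winning.

\begin{lemma}\label{lem:val}
A configuration $(p,s)$ is winning iff $\val(p,s)=1$.
\end{lemma}

The sets $T_k,\dots,T_1$ can be listed in time polynomial in $N(e)$, by starting from $0$ and changing one value at a time to 1. By~\eqref{eq:size} the tables of $W$ have $(|G|\cdot N(e))^{O(1)}$ bits. Every round of the fixed point iteration, except the last, sets at least one more of them. Finally $\val$ is computed by recursion on the initial store.

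\begin{proposition}\label{prop:upper}
Given a profile $e$ and a game $G$ of profile $e$, one can solve $G$ in deterministic time $(|G|\cdot N(e))^{O(1)}$, where the exponent is an absolute constant.
\end{proposition}

\subsection{From Equations to Games}

For the lower bound it is easier to program with equations. The translation into games is a variant of the correspondence between safe recursion schemes and higher order pushdown automata~\cite{KNU}, in which we keep track of exits.

\begin{definition}
A \emph{system} of profile $f$ has finitely many unknowns, which range over the monotone functions $Z_1\to\{0,1\}$ for this profile. Each unknown $A$ has one equation, of one of the following forms, where $B$, $B_i$ and $C_q$ are unknowns:
\begin{align}
A(x)&=\textstyle\bigvee_iB_i(x)\quad\text{or}\quad A(x)=\bigwedge_iB_i(x),\tag{E1}\\
A(x)&=x_j(q,x_{>j}),\tag{E2}\\
A(x)&=B(x[j:=y]),\quad\text{where } y(q,z)=C_q(x_{\le j},z)\text{ for } q\le f_j.\tag{E3}
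\end{align}
Empty disjunctions and conjunctions give the constants $0$ and $1$.
\end{definition}

Given a system and an unknown $S$, we build a game that evaluates $S(0)$ in the least solution. At first we allow $\rew$. The letters are the unknowns. The states are $o$, $\bar o$, $g$ and $t_q$ for $1\le q\le\max_jf_j$. Only $\bar o$ belongs to Player~1, and $g$ is the target. The rules for the letter $A$ depend on its equation:
\[
\begin{array}{l@{\qquad}l}
\text{(E1)},\ \bigvee & (o,A,o,\rew^{B_i})\\
\text{(E1)},\ \bigwedge & (o,A,\bar o,\nop),\ (\bar o,A,g,\nop),\ (\bar o,A,o,\rew^{B_i})\\
\text{(E2)} & (o,A,t_q,\pop_j)\\
\text{(E3)},\ j=1 & (o,A,o,\push_1^B),\ (t_q,A,o,\rew^{C_q})\text{ for }q\le f_1\\
\text{(E3)},\ j\ge2 & (o,A,\bar o,\push_j),\ (\bar o,A,o,\rew^B),\ (t_q,A,o,\rew^{C_q})\text{ for }q\le f_j.
\end{array}
\]
The exits of level $j$ are among $t_1,\dots,t_{f_j}$. Take the equations of Section~\ref{sec:upper} for this game, and replace $W_{g,A}$, $W_{\bar o,A}$ and $W_{t_q,A}$ by their right-hand sides. The equations for the $W_{o,A}$ become the given system, so the $W_{o,A}$ are its least solution. No rule reads a symbol $\bot_j$, so empty stores have type $0$. By Lemma~\ref{lem:val}, the configuration $(o,\st{S;\varepsilon_1,\dots,\varepsilon_k})$ is winning iff $S(0)=1$.

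To remove $\rew$, give each letter $A$ a marked copy $\hat A$ with the same rules, and replace $\rew^B$ by $\push_1^{\hat B}$. A 1-store now consists of blocks, each an unmarked letter followed by marked ones, and a block stands for its last letter. A $\pop_1$ must erase a whole block. So we replace each $\pop_1$ into $t_q$ by a $\nop$ into a new state $t'_q$ of Player~0, with rules $(t'_q,\hat B,t'_q,\pop_1)$ and $(t'_q,B,t_q,\pop_1)$ for all $B$. The other operations respect blocks. The new game simulates the old one move by move, apart from finite sequences of forced moves, so it has the same winner.

\begin{proposition}\label{prop:compile}
From a system of profile $f$ and an unknown $S$ one can compute, in time polynomial in $\|f\|$ and the size of the system, a game without $\rew$ that Player~0 wins iff $S(0)=1$ in the least solution. The game has profile $(2f_1,f_2,\dots,f_k)$ and $3+f_1+\max_jf_j$ control states.
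\end{proposition}

\section{Counters}\label{sec:count}

Fix $k\ge2$, an integer $d\ge1$ and a profile $f$ with $f_1=4d+20$. There is no condition on $f_2,\dots,f_k$. Let $M$ be the number of monotone Boolean functions on $Z_2$. Our aim is a system of size polynomial in $\|f\|$ that counts beyond $M^d$.

\subsection{Order and Duality}

A \emph{label} is a pair $\iota=(i,q)$, where either $i=1$ and $1\le q\le d$, or $2\le i\le k$ and $1\le q\le f_i$. Its level is $|\iota|=i$.

\begin{definition}
For $1\le j\le k+1$, a \emph{$j$-counter} $v$ consists of a monotone function $v_\iota\colon Z_{|\iota|+1}\to\{0,1\}$ for each label $\iota$ with $|\iota|\ge j$. The set of $j$-counters is $K_j$.
\end{definition}

Thus $K_j=Z_j$ for $j\ge2$, and $|K_1|=M^d|Z_2|>M^d$. In contrast to~\cite{CW}, the largest counters have the smallest index.

The \emph{positions} of a $j$-counter form the set
\[ Q_j=\{(\iota,y): |\iota|\ge j,\ y\in K_{|\iota|+1}\}. \]
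Order them by $(\iota,y)\le(\iota',y')$ iff $\iota=\iota'$ and $y\le y'$. We identify $v$ with the set of positions where $v_\iota(y)=1$. Then $K_j$ is the set of upward closed subsets of $Q_j$, ordered by inclusion.

The \emph{dual} $v^*$ of a $j$-counter is defined, for $j=k+1,\dots,1$, by
\[ v^*_\iota(y)=\neg v_\iota(y^*). \]
By induction, $v\mapsto v^*$ is an order reversing involution of $K_j$. In particular $\neg v_\iota(y)=v^*_\iota(y^*)$. This identity will replace negation, which systems do not have.

We also define strict linear orders $\prec$ on $Q_j$ and $K_j$, for $j=k+1,\dots,1$. Positions $(\iota,y)$ are compared first by their labels, in lexicographic order, and then by $\prec$ on $K_{|\iota|+1}$. For counters, $v\prec w$ means that $v\ne w$ and that the $\prec$-greatest position where they differ belongs to $w$. By induction, $\prec$ extends $<$, both on positions and on counters. The first counter is $0=\emptyset$, and the last one is $Q_j$. Let $\last(v)=[v=Q_j]$. Let $\nxt(v)$ be the $\prec$-successor of $v$, with $\nxt(Q_j)=Q_j$.

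The usual binary increment does not preserve upward closure, but a similar rule does. Let $v\ne Q_j$. Among the $\le$-maximal elements of $Q_j\setminus v$, let $a$ be the $\prec$-least, and put $w=\{a\}\cup\{b\in v: a\prec b\}$. If $b\in w$ and $b<c$, then $c\in v$ and $a\preceq b\prec c$, so $c\in w$. Thus $w$ is a counter, and clearly $v\prec w$. Now let $v\prec w'$, and let $a'\in w'\setminus v$ be the $\prec$-greatest position where $v$ and $w'$ differ. Every $c>a'$ lies in $w'$ and satisfies $a'\prec c$, so it lies in $v$. Hence $a'$ is maximal in $Q_j\setminus v$, and $a\preceq a'$. If $a\prec a'$, then $w$ agrees with $v$ from $a'$ on, so $w\prec w'$. If $a=a'$, then $w\subseteq w'$. In both cases $w\preceq w'$.

\begin{lemma}\label{lem:next}
If $v\ne Q_j$, then $\nxt(v)=\{a\}\cup\{b\in v:a\prec b\}$, where $a$ is the $\prec$-least of the $\le$-maximal elements of $Q_j\setminus v$.
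\end{lemma}

\subsection{Registers}

Write the argument of an unknown as $(r,z)$, where $r=x_1$ and $z=(z_2,\dots,z_k)=x_{\ge2}$. We regard $r$ as a list of $f_1$ \emph{registers}, each holding a monotone Boolean function on $Z_2$. Counters of all levels will be kept in the registers. The tuple $z$ is the point at which registers are evaluated. For a counter $v$ we abbreviate $v_\iota(z_{>|\iota|})$ to $v_\iota(z)$. Since $z$ is itself a 2-counter, $z_\iota(z)$ makes sense for $|\iota|\ge2$, and it is the right-hand side of an equation (E2).

A counter may have many more labels than there are registers. However, for $|\iota|\ge2$ the function $v_\iota(z)$ does not depend on $z_2$, so $z_2$ is free to serve as an address. For each label $\iota=(i,q)$ with $i\ge2$ we define an address $\kappa_\iota\in T_2$ and a monotone function $\tau_\iota\colon T_2\to\{0,1\}$. Let $\chi_\iota\in T_i$ be the type $(p,y)\mapsto[p=q]$.
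\begin{itemize}
\item If $i=2$, put $\kappa_\iota=\chi_\iota$ and $\tau_\iota(z_2)=z_2(q,0)$.
\item If $i\ge3$, put $\kappa_\iota(p,y)=y_i(q,y_{>i})$ and $\tau_\iota(z_2)=z_2(1,\,0[i:=\chi_\iota])$.
\end{itemize}
Then $\tau_\iota(\kappa_{\iota'})=[\iota=\iota']$, provided both labels have level 2 or both have level at least~3. One equation (E3) sets $z_2$ to $\kappa_\iota$, each $C_p$ being a constant or $z_\iota(z)$. To evaluate $\tau_\iota(z_2)$, set $z_3,\dots,z_k$ to the required constants by (E3) and then apply (E2).

Let $v$ be a $j$-counter, and put $v_\iota=0$ for labels of level below $j$. Define
\[
R_v(z)=\bigvee_{|\iota|=2}\tau_\iota(z_2)\wedge v_\iota(z),\qquad
R'_v(z)=\bigvee_{|\iota|\ge3}\tau_\iota(z_2)\wedge v_\iota(z).
\]
The \emph{code} of $v$ is the list $R_v,R'_v,R_{v^*},R'_{v^*}$. If $j=1$, it is followed by the $2d$ functions $v_\iota$ and $v^*_\iota$ with $|\iota|=1$.

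A \emph{parameter list} $\bar v$ consists of at most five variables, each ranging over some $K_j$, and at most two of them over $K_1$. Their codes fit into the $4d+20$ registers.

\begin{definition}
An unknown $A$ \emph{implements} a Boolean function $\varphi(\bar v;z)$ if, in the least solution, $A(r,z)=\varphi(\bar v;z)$ for all $\bar v$, all $z$ and all $r$ that begin with the codes of $\bar v$. A counter $w$ that is a function of $\bar v$ is \emph{implemented} if all the functions $w_\iota(z)$ and $w^*_\iota(z)$ are. A \emph{test} is a property of $\bar v$ such that both it and its negation are implemented.
\end{definition}

By (E1), implemented functions are closed under $\wedge$ and $\vee$. So tests are closed under all Boolean operations. We need three more constructions. Each adds a number of equations polynomial in $\|f\|$, and refers to existing unknowns without copying them.

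\paragraph{Read.} Every parameter $v$ is implemented. If $|\iota|=1$, then $v_\iota$ is the content of a register, which (E2) evaluates at $z$. If $|\iota|\ge2$, set $z_2$ to $\kappa_\iota$ and evaluate the register that holds $R_v$ or $R'_v$, as appropriate. The result is $v_\iota(z)$. The same works for $v^*_\iota(z)$. Exchanging the two, we see that $v^*$ is implemented too. The counter $0$ is implemented by constants.

\paragraph{Call.} Let $B$ be any unknown, and let the counters of a parameter list $\bar w$ be implemented as functions of $\bar v$. The functions in their codes are then implemented as well. Use them as the first $C_q$ in an equation (E3) with $j=1$, and let the remaining $C_q$ be $0$. This gives an unknown $A$ such that, whenever $r$ begins with the codes of $\bar v$, we have $A(r,z)=B(r',z)$ for some $r'$ that begins with the codes of $\bar w$. So we may substitute implemented counters for parameters, and in particular drop or reorder parameters. A call leaves $z$ unchanged.

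\paragraph{Load.} If $\varphi(\bar v;z)$ and a counter $y\in K_i$ with $i\ge2$ are implemented, then so is $\varphi(\bar v;z_2,\dots,z_{i-1},y)$. For each $m=i,\dots,k$, use an equation (E3) with $j=m$ in which $C_q$ implements $y_{(m,q)}(z)$. It sets $z_m$ to $y_m$ and changes nothing else.

\medskip
Let $v$ and $y\in K_{|\iota|+1}$ be parameters, where $\iota$ is a label of $v$. Loading $y$ into $v_\iota(z)$ gives $v_\iota(y)$. Loading $y^*$ into $v^*_\iota(z)$ gives $\neg v_\iota(y)$. We can also load $y$ or $y^*$ into $z_\iota(z)$.

\begin{lemma}\label{lem:member}
For parameters $v$ and $y$ as above, $(\iota,y)\in v$ is a test. If $|\iota|\ge2$, the functions $z_\iota(y)$ and $z_\iota(y^*)$ are implemented.
\end{lemma}

\subsection{Counters of All Levels}

For $j=k+1,\dots,1$ and parameters $v,w\in K_j$, we now implement
\begin{enumerate}
\item[(a)] the tests $v\le w$, $v\prec w$ and $\last(v)$;
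\item[(b)] the counter $\nxt(v)$;
\item[(c)] if $j\ge2$, the functions $[v\le z_{\ge j}]$ and $[v\not\le z^*_{\ge j}]$.
\end{enumerate}
The functions in (c) are monotone in $z$. They are needed because $z$ comes without its dual and cannot be copied into a register. For $j=k+1$ there is just one counter, and everything is constant. Let $j\le k$, and assume that (a), (b) and (c) are available for all $i>j$.

\paragraph{Quantifiers.} Let $\varphi(\bar v,y;z)$ be implemented, where $y$ ranges over $K_i$ with $i>j$. Using calls, introduce unknowns with
\begin{align*}
\mathit{All}(\bar v,y;z)&=\varphi(\bar v,y;z)\wedge\bigl(\last(y)\vee\mathit{All}(\bar v,\nxt(y);z)\bigr),\\
\mathit{Some}(\bar v,y;z)&=\varphi(\bar v,y;z)\vee\bigl(\neg\last(y)\wedge\mathit{Some}(\bar v,\nxt(y);z)\bigr).
\end{align*}
By induction on $y$, starting from the last counter, they implement the conjunction and the disjunction of $\varphi(\bar v,y';z)$ over all $y'\succeq y$. Calling them with $y=0$ gives the two quantifiers over $K_i$. A quantifier over positions $(\iota,y)\in Q_j$ is an explicit conjunction or disjunction over labels, followed by a quantifier over $K_{|\iota|+1}$. It is available because $|\iota|+1>j$.

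\paragraph{Proof of (a).} Consider first order formulas whose variables $a,b,\dots$ range over $Q_j$, with atoms $a\le b$, $a\prec b$, $a\in v$ and $a\in w$. Once its label is fixed, a variable $a=(\iota,y)$ is represented by the parameter $y$. The atoms are then tests: the comparisons by (a) for indices above $j$, and the memberships by Lemma~\ref{lem:member}. Hence every such formula gives a test for each choice of labels for its free variables, as long as no subformula needs more than five parameters. This applies to
\begin{align*}
v\le w&\iff\forall a\,(a\in v\to a\in w),\\
v\prec w&\iff\exists a\,\bigl(a\notin v\wedge a\in w\wedge\forall b\,(a\prec b\to(b\in v\leftrightarrow b\in w))\bigr),\\
\last(v)&\iff\forall a\ a\in v .
\end{align*}

\paragraph{Proof of (b).} Let $\mu(a)$ be the formula $a\notin v\wedge\forall c\,(a<c\to c\in v)$. By Lemma~\ref{lem:next}, $b\in\nxt(v)$ is equivalent to
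\[
\last(v)\vee\exists a\,\Bigl(\mu(a)\wedge\forall a'\,(a'\prec a\to\neg\mu(a'))\wedge\bigl(b=a\vee(a\prec b\wedge b\in v)\bigr)\Bigr).
\]
The five parameters $v,b,a,a',c$ suffice. So, writing $w=\nxt(v)$, the property $(\iota,y)\in w$ is a test on $v$ and $y$. It remains to pass from the parameter $y$ to the point $z$. Put $i=|\iota|+1$. Since $w_\iota$ is monotone,
\begin{align*}
w_\iota(z)&=\bigvee_{y\in K_i}\bigl([(\iota,y)\in w]\wedge[y\le z_{\ge i}]\bigr),\\
w^*_\iota(z)=\neg w_\iota(z^*)&=\bigwedge_{y\in K_i}\bigl([(\iota,y)\notin w]\vee[y\not\le z^*_{\ge i}]\bigr).
\end{align*}
Both are implemented, by the quantifiers over $K_i$ and by (c) for $i$.

\paragraph{Proof of (c).} For $j\ge2$, Lemma~\ref{lem:member} and the quantifiers over $Q_j$ implement
\begin{align*}
[v\le z_{\ge j}]&=\bigwedge_{(\iota,y)\in Q_j}\bigl([(\iota,y)\notin v]\vee z_\iota(y)\bigr),\\
[v\not\le z^*_{\ge j}]&=\bigvee_{(\iota,y)\in Q_j}\bigl([(\iota,y)\in v]\wedge z_\iota(y^*)\bigr).
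\end{align*}
The second identity uses $\neg z^*_\iota(y)=z_\iota(y^*)$.

\medskip
This completes the induction. Each step translates a fixed list of formulas, with $O(\|f\|^4)$ choices of labels per subformula, and reaches the unknowns of earlier steps through calls. A call overwrites the registers with its own arguments, so the limit of five parameters is respected whatever the value of $k$. Each step therefore adds polynomially many equations, with an exponent independent of $k$.

\begin{proposition}\label{prop:count}
Let $k\ge2$, $d\ge1$ and $f_1=4d+20$. In time polynomial in $\|f\|$ one can construct a system of profile $f$ that implements the test $\last(v)$ and the counter $\nxt(v)$ for $v\in K_1$.
\end{proposition}

\section{Simulating Turing Machines}\label{sec:tm}

\subsection{The Lower Bound}

Let $e$ be a profile with $k\ge2$ and $e_1\ge48$. Put
\[ d=\lfloor e_1/8\rfloor-5,\qquad f=(4d+20,e_2,\dots,e_k). \]
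Then $d\ge1$ and $2f_1\le e_1\le8d+47\le55d$. The set $Z_2$ is the same for $e$ and $f$, and $N(e)=M^{e_1}$. So the number $L=|K_1|-1$ satisfies
\[ L\ge M^d\ge N(e)^{1/55}. \]
We let a 1-counter stand for the number of counters that come after it. The empty counter $\emptyset$ then stands for $L$, the test $\last$ is the zero test, and $\nxt$ subtracts one, leaving zero unchanged.

Let $\mathcal M$ be a deterministic Turing machine with one two-way infinite tape. Its input $w$ occupies cells $1,\dots,|w|$, and its head starts on cell~1. The \emph{content} of a cell is its letter, together with the state if the head is there. A local rule $\rho$ computes the content of a cell from the previous contents of that cell and its two neighbours. We agree that $\mathcal M$ accepts by producing a special content $\mathit{yes}$ in cell~0 and keeping it forever.

Let $c(t,i)$ be the content of cell $i-t$ at time $t$. For $t>0$,
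\[ c(t,i)=\rho\bigl(c(t-1,i-2),\,c(t-1,i-1),\,c(t-1,i)\bigr). \]
For $i\le0$ the head has not reached cell $i-t$ by time $t$, so $c(t,i)$ is blank. The recurrence therefore stays valid on the natural numbers when subtraction is truncated at zero.

The tests $i=m$, for $m\le|w|+1$, are obtained one from another: $i=m+1$ holds iff $i\ne0$ and $i-1=m$. Their Boolean combinations give a test for $c(0,i)=\sigma$, for each content $\sigma$. Extend the system of Proposition~\ref{prop:count} by these tests and by unknowns with two parameters in $K_1$:
\begin{multline*}
\Cell_\sigma(t,i)=\bigl([t=0]\wedge[c(0,i)=\sigma]\bigr)\ \vee\\
\Bigl([t\ne0]\wedge\!\!\bigvee_{\rho(\alpha,\beta,\gamma)=\sigma}\!\!\Cell_\alpha(t-1,i-2)\wedge\Cell_\beta(t-1,i-1)\wedge\Cell_\gamma(t-1,i)\Bigr).
\end{multline*}
The argument $i-2$ takes two successive calls. By induction on $t$, the unknown $\Cell_\sigma$ implements $[c(t,i)=\sigma]$. Let $S$, without parameters, call $\Cell_{\mathit{yes}}(\emptyset,\emptyset)$. Then $S(0)=1$ iff cell~0 holds $\mathit{yes}$ at time $L$. Proposition~\ref{prop:compile} turns this system into a game.

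\begin{proposition}\label{prop:tm}
Let $e$ be a profile with $k\ge2$ and $e_1\ge48$. From $\mathcal M$, $w$ and $e$ one can compute, in time polynomial in $|\mathcal M|+|w|+\|e\|$, a game $G(\mathcal M,w,e)$ of profile $e$ without $\rew$ such that
\begin{enumerate}
\item if Player~0 wins, then $\mathcal M$ accepts $w$;
\item if $\mathcal M$ accepts $w$ within $N(e)^{1/55}$ steps, then Player~0 wins.
\end{enumerate}
When $e_1=48$, the game has $27+\max(24,e_2,\dots,e_k)$ control states.
\end{proposition}

The standard diagonal argument now gives a bound for individual profiles. Let $\mathcal A$ be a deterministic one-tape machine that is meant to solve games. Define a one-tape machine $\mathcal D$ as follows. Its input $w$ consists of the description of a machine $\mathcal M$ and a profile $e$ in unary. It computes $G(\mathcal M,w,e)$, runs $\mathcal A$ on this game, and accepts iff $\mathcal A$ names Player~1 as the winner. It marks cell~0 on a separate track in order to return there. If $\mathcal A$ takes $t$ steps, then $\mathcal D$ takes $|w|^{O(1)}+O(t)$ steps.

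Let $w_e=(\mathcal D,e)$ and $G_e=G(\mathcal D,w_e,e)$. Suppose that $\mathcal A$ solves $G_e$ correctly in $t$ steps. If Player~0 won $G_e$, then $\mathcal D$ would accept $w_e$ by item~1, and so $\mathcal A$ would have named Player~1. Hence Player~1 wins, $\mathcal A$ says so, and $\mathcal D$ accepts $w_e$. By item~2 it takes more than $N(e)^{1/55}$ steps to do so. Thus
\[ \|e\|^{O(1)}+O(t)>N(e)^{1/55}. \]
By~\eqref{eq:size} we have $N(e)\ge2^{\|e\|/2}$, so $t>N(e)^{1/56}$ as soon as $\|e\|$ is large enough. This is our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be a deterministic one-tape Turing machine. For all but finitely many profiles $e=(e_1,\dots,e_k)$ with $k\ge2$ and $e_1\ge48$, there is a game of profile $e$ and size $\|e\|^{O(1)}$, without $\rew$, that $\mathcal A$ does not solve correctly within $N(e)^{1/56}$ steps. When $e_1=48$, the game has $27+\max(24,e_2,\dots,e_k)$ control states.
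\end{theorem}

For these profiles Proposition~\ref{prop:upper} is therefore optimal up to a polynomial. Passing to another polynomially related deterministic machine model changes only the constant $56$.

\subsection{The Top of the Tower}

It remains to estimate $N(e)$. Fix $k\ge2$, and consider profiles with $e_{k-1}=e_k=n$ and all $e_j\le n$, as $n\to\infty$. Kleitman~\cite{Kle} proved that $\log D(n)\sim\binom{n}{\lfloor n/2\rfloor}$. Since $|T_{k-1}|=D(n)^n$, Stirling's formula gives $\log|T_{k-1}|\sim2^n\sqrt{2n/\pi}$. In other words,
\[ \log\log|T_{k-1}|=h(n)+o(1),\qquad\text{where } h(n)=n+\tfrac12\log n+\tfrac12\log(2/\pi). \]
In particular, at level~2 the bounds $N(n,n)^{\Theta(1)}$ read $2^{\Theta(2^n\sqrt n)}$.

Let $2\le j\le k-1$. A type in $T_j$ is a table of $m_j=e_j|Z_{j+1}|$ bits, and $m_j\ge n$. Types with the same number of ones are incomparable, so $T_j$ has an antichain of size at least $|T_j|/(m_j+1)$. The same is true of $Z_j$. Different subsets of an antichain generate different upward closed sets. Hence
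\[ \frac{|T_j|}{m_j+1}\le\log|T_{j-1}|\le m_{j-1}\le n\,m_j\,|T_j| . \]
Suppose that $\log m_j=o(\log|T_j|)$, as is the case for $j=k-1$. Then these inequalities give
\[ \log\log|T_{j-1}|\sim\log m_{j-1}\sim\log|T_j| , \]
and the supposition holds for $j-1$ too. By induction the last display holds for all $2\le j\le k-1$. Taking further logarithms, we obtain for the $k$-fold logarithm
\begin{equation}\label{eq:top}
\log^{(k)}N(e)=\log\log|T_{k-1}|+o(1)=h(n)+o(1).
\end{equation}
For $k\ge3$, raising $N(e)$ to a fixed positive power changes the left-hand side only by $o(1)$. Apply Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} to $e=(n,\dots,n)$.

\begin{corollary}
Fix $k\ge3$ and $\epsilon>0$. Games of level $k$ with at most $n$ exits per level can be solved in time $|G|^{O(1)}\cdot\Tower(k,h(n)+\epsilon)$. Every deterministic algorithm for them takes, for all large $n$, more than $\Tower(k,h(n)-\epsilon)$ steps on some such game of size $n^{O(1)}$.
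\end{corollary}

A game with $n$ control states has profile $(n,\dots,n)$. Conversely, for $n\ge51$ the hard games of profile $(48,n-27,\dots,n-27)$ have $n$ control states. For $k\ge3$, estimate~\eqref{eq:top} applies to this profile, with $n-27$ in place of $n$. Finally, $\frac12\log(2/\pi)$ lies strictly between $-1$ and $0$.

\begin{corollary}\label{cor:states}
Fix $k\ge3$. Games of level $k$ with $n$ control states can be solved in time $|G|^{O(1)}\cdot\Tower(k,n+\frac12\log n)$. Every deterministic algorithm for them takes, for all large $n$, more than $\Tower(k,n+\frac12\log n-28)$ steps on some such game of size $n^{O(1)}$.
\end{corollary}

Section~3 of~\cite{CW} states a lower bound of $\Tower(k,|G|)$. The reduction given there multiplies the length of the input by the size of an automaton, so it loses a constant factor at the top. Some loss is unavoidable if the size counts both states and rules. Each exit needs a state and a rule, so there are at most $|G|/2$ exits, and for fixed $k\ge2$ time $\Tower(k,|G|/2+O(\log|G|))$ suffices. If the size is instead the number of control states, Corollary~\ref{cor:states} proves the stated bound for $k\ge3$. It also shows that its top can be raised by $\frac12\log n-O(1)$ and no further.

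Last, we let the level grow and take $e=(48,2,\dots,2)$. Suppose that $Z_{j+1}$ has an antichain of size $m$. Since $e_j\ge2$, the set $T_j$ contains, as an ordered subset, the Boolean lattice of dimension $2m$. So $T_j$ and $Z_j$ have antichains of size $\binom{2m}{m}\ge2^m$. Starting from $m=1$ we get $N(e)\ge\Tower(k,1)$. The games of Theorem~\ref{thm:main} for this profile have size $k^{O(1)}$ and 51 control states.

\begin{corollary}
If the level is part of the input, games with 51 control states cannot be solved in elementary time.
\end{corollary}

By contrast, fixing both the level and the number of control states gives a polynomial problem~\cite{BCHS}.

\section{Conclusion}

Tabulating a fixed point over all monotone types is a naive way to solve a reachability game on an HPDS. From level~2 on, and with at least 48 exits allowed at level~1, no deterministic algorithm improves on it by more than a polynomial in the worst case, because a small game can run through a fixed power of the number of types. We have not tried to optimize the constants 48 and 56. The exact exponent of $N$ remains open, and so do the profiles with fewer than 48 exits of level~1. One may also ask which numbers take the place of $N$ for parity games and for systems with a single player.

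\end{document}
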